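# A SHORT PROOF OF ZUO'S BREAKDOWN THEOREM FOR PROJECTION MEDIANS UNDER CLUSTERED CONTAMINATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* The univariate median stays bounded as long as fewer than half of the observations are replaced. Zuo (2004) obtained the same breakdown point, $\lfloor (n+1)/2\rfloor/n$, for an affine equivariant projection median in any dimension, when the data are in non-special position and the outliers lie at one site or in a ball of bounded radius. We give a direct proof that rests on one chain of inequalities. It treats both kinds of contamination at once, yields an explicit bound on the estimator, and covers every equivariant univariate location estimator whose breakdown point is best possible uniformly over projections. The original proof also relies on this uniformity. We show that it need not be assumed for monotone or continuous estimators with the best possible breakdown point, and that the theorem is false if it is dropped altogether.

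*Key words and phrases:* Affine equivariance, breakdown point, clustered contamination, outlyingness, projection median.

## 1. Introduction

One bad observation can carry the sample mean anywhere, while it takes half of the sample to do the same to the univariate median. Donoho and Huber (1983) made such comparisons precise. The *replacement breakdown point* $\mathrm{RBP}(T,X^n)$ of an estimator $T$ at a sample $X^n=\{X_1,\ldots,X_n\}$ in $\mathbb{R}^d$ is the least fraction $m/n$ such that replacing $m$ points can make $\|T\|$ arbitrarily large. The median has RBP $\lfloor (n+1)/2\rfloor/n$, and no translation equivariant estimator does better (Lopuhaä and Rousseeuw (1991)).

In higher dimensions one also wants $T$ to be *affine equivariant*, meaning that $T(AX^n+b)=AT(X^n)+b$ for nonsingular $A$ and $b\in\mathbb{R}^d$. Stahel (1981) and Donoho (1982) combined this property with a high breakdown point by examining all one-dimensional projections. For data in general position, the modification of their estimator by Tyler (1994) and Gather and Hilker (1997) has RBP $\lfloor (n-d+1)/2\rfloor/n$, and the projection median of Zuo (2003) has RBP $\lfloor (n-d+2)/2\rfloor/n$. Zuo (2004) removed the dependence on $d$ under a weaker definition of breakdown, in which the outliers share a site or lie in a ball of bounded radius. As Rousseeuw (2005) stressed, this does not settle the problem for the usual definition, about which we make no claim.

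Our aim is a simpler proof of the theorem of Zuo (2004). The published proof, which is the only one we know, specializes to the univariate median and to a single site, and leaves the ball to a modification that is not given. It separates $d=1$ from $d\ge2$, bounds the scale from below by counting points in hyperplanes, and derives a contradiction along a subsequence of contaminated samples.

We keep the geometric idea of that proof, which is to compare an outlier with an original point interior to the convex hull of the retained data. What we add is a margin: the outlyingness of that point stays below a constant less than one, whatever the contamination. A single inequality then bounds every point of minimum outlyingness, and none of the steps just listed is needed.

Section 2 defines the estimator and states the theorem. Section 3 examines the condition on the univariate location estimator, and is not used in proving the theorem. The proof is in the Appendix.

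## 2. The Projection Median and Its Breakdown Point

### 2.1. Outlyingness and the estimator

Let $\mu$ be a univariate location estimator that is affine equivariant: $\mu(sz+b)=s\mu(z)+b$ for all scalars $s,b$ and samples $z=(z_1,\ldots,z_n)$. Let $\sigma(z)=\max_i|z_i-\mu(z)|$ be the largest absolute deviation from $\mu$. The Stahel-Donoho outlyingness of $x$ relative to a sample $Z=\{Z_1,\ldots,Z_n\}$ in $\mathbb{R}^d$ is

$$O(x,Z)=\sup_{\|u\|=1}\frac{|u'x-\mu(u'Z)|}{\sigma(u'Z)},\tag{1}$$

with $0/0=0$. The projection median of Zuo (2004) is

$$PM(Z)=\mathrm{ave}\big\{Z_i:\ O(Z_i,Z)=\min_j O(Z_j,Z)\big\}.\tag{2}$$

### 2.2. The breakdown theorem

For $D\ge0$, let $\mathcal{C}(m,D)$ consist of the samples obtained from $X^n$ by replacing at most $m$ points with points at mutual distances at most $D$. The position of this cluster is unrestricted. Thus $D=0$ gives a single site and $D>0$ gives the bounded ball. The weaker breakdown point is

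$$\mathrm{RBP}^*(T,X^n)=\min\Big\{\frac mn:\ \sup_{Z\in\mathcal{C}(m,D)}\|T(Z)-T(X^n)\|=\infty\ \text{ for some } D\ge 0\Big\}.$$

Throughout, $m_0=\lfloor (n+1)/2\rfloor-1$ and $R=\max_i\|X_i\|$. The sample $X^n$ is *in non-special position* if, among any $k\ge n-m_0=\lfloor (n+2)/2\rfloor$ of its points, at least one is interior to the convex hull of those $k$ points. (Zuo prints the threshold as $\lfloor n+2\rfloor/2$ but applies it with $k=n-m_0$.)

Since (1) involves all directions together, the breakdown point of $\mu$ has to be understood uniformly over projections, a notion due to Tyler (1994). We say that $\mu$ has the *best possible breakdown point, uniformly over projections,* if for each $D$

$$K=\sup_{Z\in\mathcal{C}(m_0,D)}\ \sup_{\|u\|=1}|\mu(u'Z)|<\infty.\tag{3}$$

This is also the form in which Zuo (2004, display (4)) uses the hypothesis on $\mu$. The median Med satisfies (3) with $K\le R$, because more than half of the entries of $u'Z$ lie in $[-R,R]$.

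**Theorem 2.1** (Zuo (2004)). *Let $X^n$ be in non-special position in $\mathbb{R}^d$, $d\ge1$. Let $\mu$ be any affine equivariant location estimator with the best possible breakdown point, uniformly over projections, and let $\sigma$ be the largest absolute deviation from $\mu$. Then $PM$ is affine equivariant and $\mathrm{RBP}^*(PM,X^n)=\lfloor (n+1)/2\rfloor/n$.*

**Remark 2.1.** The proof is quantitative. For $\mu=\mathrm{Med}$ and $Z\in\mathcal{C}(m_0,D)$ it gives $\|PM(Z)\|\le R+2R(2R+D)/r$, where $r>0$ depends only on $X^n$. So the bias grows at most linearly with the diameter of the cluster.

**Remark 2.2.** If only single sites are allowed, the lower bound on the breakdown point holds a fortiori, and for $\mu=\mathrm{Med}$ it is still exact. Indeed, put $m_0+1$ points at $y$. Then $u'y$ is a middle order statistic of $u'Z$, so no projected point is nearer to the median, in any direction. Hence $y$ enters the average (2), which is unbounded as $\|y\|\to\infty$.

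## 3. Checking the Condition on $\mu$

One might read the hypothesis on $\mu$ as saying only that its ordinary RBP is best possible at each univariate sample. A little regularity makes this sufficient.

**Proposition 3.1.** *Let $\mu$ be affine equivariant, with RBP $\lfloor (n+1)/2\rfloor/n$ at every univariate sample of size $n$. If $\mu$ is nondecreasing in each observation, or if it is continuous, then the conclusion of Theorem 2.1 holds for every $X^n$ in non-special position.*

Without any further assumption the statement is false under that reading, so no proof can cover it.

**Example 3.1.** Take eight points $X^8$ in the plane with no three collinear and no five in convex position. Such sets exist (Erdős and Szekeres (1961); see Morris and Soltan (2000)) and are in non-special position. After a small perturbation, all coordinates are rational.

For a univariate sample $z$ and a prime $p$, put $\kappa(z)=p$ if the entries of $z$ are distinct and all ratios $(z_i-z_j)/(z_i-z_k)$, with $i,j,k$ distinct, are irrational elements of $\mathbb{Q}(\sqrt p)$. Put $\kappa(z)=0$ if there is no such prime. Distinct fields $\mathbb{Q}(\sqrt p)$ meet only in $\mathbb{Q}$, so any three entries leave at most one possible prime. With MAD the median absolute deviation, define

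$$\mu(z)=\mathrm{Med}(z)+\kappa(z)\,\mathrm{MAD}(z)\,\mathrm{sign}\big(\mathrm{Mean}(z)-\mathrm{Med}(z)\big).$$

This estimator is affine equivariant. When at most three entries of a given sample are replaced, Med and MAD stay bounded and $\kappa$ takes finitely many values. Hence $\mu$ has the best possible RBP, $4/8$, at every sample.

Let $e=(0,1)'$. Form $Z$ by replacing $X_8$ with a rational point $y$ that lies on no line through two of the other points, with $e'y$ so large that $\mathrm{Mean}(e'Z)>\mathrm{Med}(e'Z)$. Let $u_p=(1,\sqrt p)'/\sqrt{1+p}$. The points of $Z$ are rational and no three are collinear, so $\kappa(u_p'Z)=p$. Also $u_p\to e$ as $p\to\infty$, and $\mathrm{MAD}(e'Z)>0$. Therefore $\mu(u_p'Z)\to\infty$ while the entries of $u_p'Z$ stay bounded.

It follows that every point of $Z$ has outlyingness exactly 1, so $PM(Z)$ is the sample mean. As $y$ can be arbitrarily remote, $\mathrm{RBP}^*(PM,X^8)=1/8$.

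## Appendix. Proofs

### Proof of Theorem 2.1

*Equivariance.* The ratio in (1) depends only on the direction of $u$, and its value for $(Ax+b,AZ+b)$ at $u$ is its value for $(x,Z)$ at $A'u$. So $O$ is affine invariant and $PM$ is affine equivariant.

*Breakdown with $m_0+1$ points.* The translation argument of Lopuhaä and Rousseeuw (1991) needs only clustered outliers. Let $Z$ be $X^n$ with $m_0+1$ points shifted by $v$. Then $Z-v$ is $X^n$ with the other $n-m_0-1\le m_0+1$ points shifted by $-v$. Both samples belong to $\mathcal{C}(m_0+1,\operatorname{diam}X^n)$, and their projection medians differ by the arbitrary vector $v$.

*No breakdown with $m_0$ points.* Fix $D$ and let $Z\in\mathcal{C}(m_0,D)$. For a unit vector $u$ write

$$\delta_u(x)=|u'x-\mu(u'Z)|,\qquad \sigma_u=\max_i\delta_u(Z_i),\qquad a=K+R.$$

Every retained point $X_i$ has $\delta_u(X_i)\le a$.

By non-special position, the convex hull of the retained points contains a closed ball of radius $r>0$ centered at a retained point $X_*$. Since $X^n$ has finitely many subsets, one $r$ serves for all $Z$. The convex function $\delta_u$ is at most $\sigma_u$ on this hull, in particular at $X_*\pm ru$. Hence

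$$\sigma_u\ge\delta_u(X_*)+r.\tag{4}$$

If $y$ is a replacement point, then each point of $Z$ is either retained or within $D$ of $y$. Hence

$$\sigma_u\le\delta_u(y)+a+D.\tag{5}$$

If this $y$ has minimum outlyingness, then (5) and (4) give, for every $u$,

$$\frac{\delta_u(y)}{\delta_u(y)+a+D}\ \le\ O(y,Z)\ \le\ O(X_*,Z)\ \le\ \frac{a}{a+r},\tag{6}$$

where the last step uses $\delta_u(X_*)\le a$ and the monotonicity of $t/(t+r)$. Cross-multiplying yields $\delta_u(y)\le a(a+D)/r$ for every $u$, and so $\|y\|\le K+a(a+D)/r$. Thus $PM(Z)$ is an average of points of norm at most $\max\{R,\ K+a(a+D)/r\}$, a bound free of $Z$. ∎

### Proof of Proposition 3.1

We use the standard exact fit property: if at least $n-m_0$ entries of $z$ equal $c$, then $\mu(z)=c$. To see this, note that $t(z-c)$ differs from the zero sample in at most $m_0$ entries. So $\mu(t(z-c))=t(\mu(z)-c)$ is bounded in $t$, which forces $\mu(z)=c$.

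Suppose $\mu$ is nondecreasing, and let $Z\in\mathcal{C}(m_0,D)$. Raising all retained entries of $u'Z$ to $R$ shows that $\mu(u'Z)\le R$, and lowering them to $-R$ shows that $\mu(u'Z)\ge-R$. So (3) holds and Theorem 2.1 applies.

Suppose $\mu$ is continuous. In the proof of Theorem 2.1, the first two steps and inequality (4) do not use (3). The sample $w=(u'Z-u'X_*)/\sigma_u$ lies in $[-2,2]^n$, and $|\mu(w)|=\delta_u(X_*)/\sigma_u$. Setting its retained entries to zero moves each by at most $2R/\sigma_u$ and makes $\mu$ vanish. By uniform continuity on $[-2,2]^n$, there is an $s>0$, free of $u$ and $Z$, such that $|\mu(w)|\le1/2$ whenever $\sigma_u\ge s$. When $\sigma_u<s$, (4) gives $|\mu(w)|\le1-r/s$. Hence

$$O(X_*,Z)\le\theta=\max\{1/2,\ 1-r/s\}<1.$$

In the $d$ coordinate directions, the ordinary breakdown point of $\mu$ bounds $|\mu(u'Z)|$ by a constant $K$ free of $Z$. For these directions (5) holds with $a=K+R$, and so does (6) with $\theta$ in place of $a/(a+r)$. This bounds every coordinate of a replacement point of minimum outlyingness, and therefore bounds $PM(Z)$. ∎
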